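# A Smoothness Threshold for the Almost Sure Existence of Best Approximations by Ridge Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a function drawn from the uniform measure of Maiorov, Meir and Ratsaby on the Besov-type class $\mathcal B^r$ has a best $L_2(B^d)$ approximation by sums of $n$ ridge functions. For every $n\ge2$ it is proved that this happens with probability one if and only if $d=2$ and $r\le 1/4$. In that range the best approximation and its directions are almost surely unique. In all other cases the probability lies strictly between zero and one. For $d=2$ and $1/4<r<1$, the functions without optimal directions form a nowhere dense set of positive measure.

## 1. INTRODUCTION

Let $B^d$ and $S^{d-1}$ be the unit ball and sphere of $\mathbb R^d$, $d\ge2$. This paper concerns approximation in $L_2=L_2(B^d)$ from the set

$$M_n=\Big\{\sum_{j=1}^n h_j(a_j\cdot x):\ a_j\in S^{d-1},\ h_j\in L_2([-1,1])\Big\}.$$

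We ask whether the infimum $\operatorname{dist}(f,M_n)=\inf_{h\in M_n}\|f-h\|$ is attained when $f$ is a typical function of given smoothness.

The order of this infimum is known. Maiorov [8] showed that it is $n^{-r/(d-1)}$ in the worst case over a Sobolev class of smoothness $r$. Maiorov, Meir and Ratsaby [9] constructed a uniform probability measure $\mu$ on a Besov-type class $\mathcal B^r$, and obtained the same order outside a set of exponentially small measure. These estimates do not address attainment. The set $M_n$ is not closed for $n\ge 2$, since two directions may merge while their profiles grow. Oskolkov [10] exploited such collapse in the approximation of harmonic functions. See [12] for a general account of ridge functions.

Existence with variable directions has been studied mainly for families with finitely many parameters. Girosi and Poggio [5] showed that it can fail for sigmoidal networks. Failure on open sets of finite-dimensional data was proved by de Silva and Lim [4] for real tensors, and by Lim, Michałek and Qi [6] for sigmoidal networks. Qi, Michałek and Lim [13] proved almost everywhere existence in finite dimensions over $\mathbb C$, and showed that their theorem fails over $\mathbb R$. Dereich and Kassing [3] obtained existence theorems for shallow ReLU networks. We are not aware of an earlier result on

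$$p_n(d,r)=\mu\{f\in\mathcal B^r:\ f\text{ has a best approximation from }M_n\}.\tag{1}$$

We show that for $n\ge2$, $p_n(d,r)=1$ exactly when $d=2$ and $r\le1/4$. Thus existence is guaranteed by roughness of the target.

The reason is as follows. Optimal directions maximize the squared norm $F$ of the projection of $f$ onto the corresponding ridge sums. If two of them make angles $\pm t$ with a fixed direction, then $F$ is even in $t$. When $F$ is twice differentiable, $t=0$ can be a stable maximum, and the two directions merge. For typical $f$ the smoothness exponent of $F$ is

$$H=2r+d-\tfrac12 ,$$

and for $H\le2$ a small splitting is profitable. This has to be proved at the maximizer, which is an exceptional point of $F$. Moreover, when $H=2$, the gain only appears after many scales are combined.

The paper makes three contributions: (i) almost sure existence and uniqueness for $H\le2$, including the endpoint; (ii) non-existence with positive probability for every $H>2$ and $n\ge2$; (iii) a range of $r$ in which, unlike in [4, 6], optimal directions fail to exist on a set of positive measure that is nowhere dense. We do not determine the behavior of $p_n(d,r)$ as $n\to\infty$ when $H>2$.

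## 2. PRELIMINARIES

Positive nonrandom constants are denoted by $c,C$. They may depend on $d,r,n$ and on other fixed parameters. In almost sure statements, the symbols $O$ and $o$ may depend on the outcome. Operators carry the Hilbert–Schmidt norm unless stated otherwise.

Let $\mathcal V_s$ be the space of polynomials of degree at most $s$ that are orthogonal in $L_2$ to all polynomials of lower degree. Write $s\sim N$ for $2^N<s\le2^{N+1}$, and put

$$\Phi_N=\bigoplus_{s\sim N}\mathcal V_s,\qquad D_N=\dim\Phi_N\asymp2^{dN}.$$

For $r>0$, the class $\mathcal B^r$ of [9] consists of the sums $f=\sum_{N\ge0}f_N$ with $f_N\in\Phi_N$ and $\|f_N\|\le2^{-rN}$. Under $\mu$ the $f_N$ are independent and uniformly distributed in these balls.

Let $U_s$ be the positive multiple of the Gegenbauer polynomial $C_s^{d/2}$ for which $e_s(a)=U_s(a\cdot x)$ has norm one in $L_2$. We use the following facts [7, 11, 14]. The functions $e_s(a)$, $a\in S^{d-1}$, belong to $\mathcal V_s$ and span it. A ridge function in $L_2$ with direction $a$ has an orthogonal expansion $\sum_sc_se_s(a)$. If $a\cdot b=\cos\vartheta$, then

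$$\langle e_s(a),e_s(b)\rangle=\rho_s(\vartheta):=\frac{U_s(\cos\vartheta)}{U_s(1)},\qquad|\rho_s(\vartheta)|\le\frac C{(s|\sin\vartheta|)^{d/2}},\qquad U_s(1)\asymp s^{d/2}.\tag{2}$$

For $q\in\mathcal V_s$ set $\hat q(a)=\langle q,e_s(a)\rangle$. By comparison of dimensions, $q\mapsto\hat q$ is a bijection onto the forms (homogeneous polynomials) of degree $s$, restricted to the sphere.

A *direction set* $A$ consists of $n$ pairwise non-parallel unit vectors. Let $P_s(A)$ be the orthogonal projection onto $\operatorname{span}\{e_s(a):a\in A\}$, and let $P(A)=\bigoplus_sP_s(A)$. Then

$$\operatorname{dist}(f,M_n)^2=\|f\|^2-\sup_AF(A),\qquad F(A)=F_f(A)=\|P(A)f\|^2.\tag{3}$$

We call $A$ *optimal* if it attains this supremum. Every best approximation equals $P(A)f$ for an optimal $A$. Note that $F_f$ depends continuously on $f\in L_2$, uniformly in $A$.

Let $g_N$ be standard Gaussian vectors in $\Phi_N$, and let $\chi_N$ be chi-square variables with two degrees of freedom, all independent. The uniform measure on $S^{D+1}$ projects to the uniform measure on $B^D$. We may therefore take

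$$f_N=\sigma_Ng_N,\qquad\sigma_N=2^{-rN}(\|g_N\|^2+\chi_N)^{-1/2}.\tag{4}$$

Put $w_N=2^{N/2}\sigma_N^2$ and $\bar w_N=2^{N/2-2rN}/D_N$. By chi-square tail bounds, almost surely

$$w_N=\bar w_N\big(1+O(N2^{-N})\big),\qquad\bar w_N\asymp2^{-HN}.\tag{5}$$

For operators $T_s$ on $\mathcal V_s$, write $T=\bigoplus T_s$ and

$$Z_N(T)=2^{-N/2}\Big(\langle Tg_N,g_N\rangle-\sum_{s\sim N}\operatorname{tr}T_s\Big).$$

If $\|T_s\|\le b$ for $s\sim N$, diagonalization of the symmetric part gives

$$\mathbb E\,e^{xZ_N(T)}\le e^{2x^2b^2}\qquad(|x|b\le2^{N/2}/4).\tag{6}$$

**DEFINITION 1.** A family $T_s(y)$, $s\ge2$, with $y$ in a compact box, is *regular* if it is smooth in $y$ and $\|\partial^\alpha T_s(y)\|\le C_\alpha s^{|\alpha|}$ for every multi-index $\alpha$.

Products of regular families are regular, and so is $s^{-|\alpha|}\partial^\alpha T_s$.

**LEMMA 1.** *For a regular family, $\sup_y|Z_N(T(y))|=O(\sqrt N)$ almost surely.*

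*Proof.* For fixed $K$ and large $N$, (6) gives $\Pr\{|Z_N(T(y))|>K\sqrt N\}\le2e^{-cK^2N}$. Take $K$ large, sum over a net of mesh $2^{-(d+1)N}$, and apply the Borel–Cantelli lemma. Since $\|g_N\|^2=O(2^{dN})$, the gradient of $Z_N(T(y))$ is $O(2^{(d+1)N})$. The estimate thus extends from the net to the box. ∎

A regular family of projections $P_s(y)$ has traces independent of $y$. Hence $F(y)=\|P(y)f\|^2$ satisfies

$$F(y)-F(y')=\sum_Nw_NZ_N\big(P(y)-P(y')\big).\tag{7}$$

The derivatives of order $l$ of the $N$th term are $O(\sqrt N\,2^{(l-H)N})$. Since $H>3/2$, almost surely $F\in C^1$. If $H>2$, then $F\in C^2$. If $H=2$, the modulus of continuity of $\nabla F$ is $O(\delta\log^{3/2}(1/\delta))$.

**LEMMA 2.** *For almost every $f$, a best approximation from $M_n$ exists if and only if an optimal direction set exists.*

*Proof.* We must show that almost surely $P(A)f\in M_n$ for every $A=\{a_1,\dots,a_n\}$. In spherical coordinates, $e_s(a)$ is a trigonometric polynomial of degree at most $s$ in each angle. By Bernstein's inequality the projections onto $e_s(a)$ form a regular family. Lemma 1 gives

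$$\sup_a\sum_{s\sim N}\langle f,e_s(a)\rangle^2=O(2^N\sigma_N^2).$$

Write $P_s(A)f=\sum_jc_{s,j}e_s(a_j)$. By (2) the Gram matrix of the $e_s(a_j)$ tends to the identity, so $\sum_{s\sim N}|c_{s,j}|=O(2^N\sigma_N)$. Also by (2), $\|U_s\|^2_{L_2([-1,1])}\le Cs^{d-2}\log s$. Therefore the $N$th block of the profile $\sum_sc_{s,j}U_s$ has norm $O(2^{-rN}\sqrt N)$ in $L_2([-1,1])$, and the series converges there. ∎

## 3. CONSTRUCTION OF A SPLITTING OPERATOR

In this section $d=2$. We write $e_s(u)$ for $e_s((\cos u,\sin u))$ and measure distances between angles modulo $\pi$. Formula (2) becomes

$$\langle e_s(u),e_s(u')\rangle=\frac1{s+1}\sum_{j=0}^se^{\mathrm i(2j-s)(u-u')}.\tag{8}$$

Put $e_{s,l}=s^{-l}e_s^{(l)}$, so that $\|e_{s,l}\|\le1$. Summation by parts and convergence of Riemann sums give, for bounded $l,l'$:

(a) $|\langle e_{s,l}(u),e_{s,l'}(u')\rangle|\le C/(s|u-u'|)$.

(b) As $s\to\infty$, the inner products of the vectors $e_{s,l}(x/s)$ converge, locally uniformly in the arguments, to those of the functions $(\mathrm i\xi)^le^{\mathrm ix\xi}$ in $L_2([-1,1],d\xi/2)$.

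In particular, the vectors $e_{s,l}$ of bounded order, taken at points a fixed distance apart, are uniformly linearly independent for large $s$.

We allow directions to coalesce in the manner classical for exponential sums [2]. For $\theta\in\mathbb R^n$, let $P_s(\theta)$ project onto the span of the $e_s^{(l)}(u)$, where $l$ is less than the multiplicity of $u$ in $\theta$ modulo $\pi$.

**LEMMA 3.** *The family $P_s(\theta)$ is regular and has rank $\min(n,s+1)$.*

*Proof.* By (8), the formula $\hat q(u)=(s+1)^{-1/2}e^{-\mathrm isu}p(e^{2\mathrm iu})$ identifies the complexification of $\mathcal V_s$ isometrically with the polynomials $p$ of degree at most $s$ on the unit circle. The kernel of $P_s(\theta)$ consists of the multiples of $\prod_j(z-z_j)$, where $z_j=e^{2\mathrm i\theta_j}$. This gives the rank.

For $|\zeta|=1$, the operator $K_\zeta p=(p(z)-p(\zeta))/(z-\zeta)$ is a sum of $s$ powers of the backward shift with unimodular coefficients. Its operator norm is thus at most $s$. Fix $\theta$ and put

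$$\Gamma(\theta')=\prod_j\big(\mathrm{Id}+(z_j-z_j')K_{z_j}\big).$$

On multiples of $z-z_j$, the $j$th factor replaces $z-z_j$ by $z-z_j'$. So $\Gamma$ maps $\ker P_s(\theta)$ onto $\ker P_s(\theta')$. If $\iota$ denotes the inclusion of $\ker P_s(\theta)$, then

$$\mathrm{Id}-P_s(\theta')=\Gamma\iota\,(\iota^*\Gamma^*\Gamma\iota)^{-1}\iota^*\Gamma^*.$$

Differentiating at $\theta'=\theta$, where $\Gamma=\mathrm{Id}$, gives the required bounds in operator norm. Locally $P_s=EE^*$ for a smooth matrix $E$ with at most $n$ columns. Hence $\partial^\alpha P_s$ has rank at most $C_\alpha$, and the Hilbert–Schmidt bounds follow. ∎

For every $f\in L_2$, the function $F(\theta)=\|P(\theta)f\|^2$ is therefore continuous, symmetric and $\pi$-periodic. Its maximum is the supremum in (3). An optimal direction set exists exactly when some maximizer has distinct coordinates modulo $\pi$.

We next construct an operator that favors splitting a multiple direction without moving its center. Fix $m\ge2$. Let $R_s(u,t)$ be the projection associated with the $m$-tuple $(u+t,u-t,u,\dots,u)$. It is even in $t$. For an angle $a$ and a small $\beta>0$ define

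$$\Omega_s(a)=s^{-2}\partial_t^2R_s(a,0),\qquad Q_s(a)=R_s(a,0)+\beta\,\Omega_s(a).$$

By rotation invariance, $\phi_s(v,t)=\operatorname{tr}Q_s(a)R_s(a+v,t)$ does not depend on $a$. Differentiating $R_s^2=R_s$ twice at $t=0$ gives

$$\Omega_s=R_s\Omega_s+\Omega_sR_s,\qquad\text{and hence}\qquad\operatorname{tr}R_s\Omega_s=0.\tag{9}$$

**LEMMA 4.** *One can fix $\beta>0$ so that, for all large $s$,*

$$c\min(1,s^2v^2)\le m-\phi_s(v,0)\le Cs^2v^2\qquad(|v|\le\pi/2),\tag{10}$$

$$\phi_s(v,t)-\phi_s(v,0)\ge cs^2t^2\qquad(|v|,|t|\le c/s).\tag{11}$$

*Proof.* Put $R=R_s(0,0)$ and $\Omega=\Omega_s(0)$. Let $q$ be a unit vector in the span of $e_{s,0}(0),\dots,e_{s,m}(0)$ with $Rq=0$. Then $\hat q$ has a zero of order $m$ at $0$. By (b), $|\hat q^{(m)}(0)|\ge cs^m$, while $|\hat q^{(m+1)}|\le s^{m+1}$ everywhere. Thus for $|v|\le c/s$,

$$\|R_s(v,0)q\|\ge s^{1-m}|\hat q^{(m-1)}(v)|\ge cs|v|.$$

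For $c/s\le|v|\le\pi/2$, the distance of $e_s(v)$ from the range of $R$ is bounded below. This follows from (a) when $s|v|$ is large, and from (b) otherwise, since $e^{\mathrm ix\xi}$ is not a polynomial for $x\ne0$. Together with Lemma 3, these estimates yield

$$m-\operatorname{tr}RR_s(v,0)=\tfrac12\|R_s(v,0)-R\|^2\asymp\min(1,s^2v^2).$$

The function $\operatorname{tr}\Omega R_s(v,0)$ is even in $v$ by reflection symmetry, and vanishes at $0$ by (9). By regularity its modulus is at most $C\min(1,s^2v^2)$. This proves (10) for small $\beta$.

The vector

$$t^{2-m}\Big(e_s(t)-\sum_{l<m-2}e_s^{(l)}(0)\frac{t^l}{l!}\Big)$$

lies in the range of $R_s(0,t)$ and has norm at most $s^{m-2}$. Its inner product with $q$ is $t^{2-m}\hat q(t)$. Hence $\|R_s(0,t)q\|\ge cs^2t^2$ for small $t$, and so $\|\Omega\|\ge c$. By (9),

$$\partial_t^2\phi_s(0,0)=\beta s^2\|\Omega\|^2\ge cs^2.$$

The third derivatives of $\phi_s$ are bounded by $Cs^3$, and $\partial_t\phi_s(v,0)=0$. This gives (11). ∎

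Now fix multiplicities $m_1=m,m_2,\dots,m_k$ with sum $n$. For $y\in\mathbb R^k$, let $\theta(y,t)$ consist of $m_j$ copies of each $y_j$, with two copies of $y_1$ replaced by $y_1\pm t$. Write $P_s(y,t)$ and $F(y,t)$ for the values at $\theta(y,t)$, and $\partial_j=\partial/\partial y_j$. Let $Y_\eta$ be the set of $y$ whose coordinates are at least $\eta$ apart.

**LEMMA 5.** *Fix $\eta>0$. For large $s$, $y\in Y_\eta$, $|y_1-a|\le\eta/2$, $|t|\le c/s$ and $\xi\in\mathbb R^k$,*

$$|\operatorname{tr}Q_s(a)P_s(y,t)-\phi_s(y_1-a,t)|\le C/s,\tag{12}$$

$$\Big\|\sum_j\xi_j\partial_jP_s(y,0)\Big\|\ge cs|\xi|.\tag{13}$$

*Proof.* Let $R'$ be the projection associated with $y_2,\dots,y_k$ and their multiplicities. The range of $R_s(y_1,t)$ has a basis of normalized divided differences of $e_s$. These are averages of the $e_{s,l}$, $l<m$, over $[y_1-|t|,y_1+|t|]$, and they are uniformly independent when $s|t|$ is small. By (a), both $\|R'R_s(y_1,t)\|$ and $\|R'R_s(a,0)\|$ are at most $C/s$. The first bound gives

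$$\|P_s(y,t)-R_s(y_1,t)-R'\|\le C/s.$$

The second, with (9), gives $|\operatorname{tr}Q_s(a)R'|\le C/s$. This proves (12).

For $v=e_{s,m_l-1}(y_l)$, differentiation of $P_sv=v$ gives

$$\sum_j\xi_j(\partial_jP_s)v=s\,\xi_l(\mathrm{Id}-P_s)e_{s,m_l}(y_l).$$

By uniform independence this has norm at least $cs|\xi_l|$, and (13) follows. ∎

## 4. MAIN RESULTS

**THEOREM 1.** *Let $d=2$ and $0<r\le1/4$. Then $\mu$-almost every $f\in\mathcal B^r$ has, for every $n\ge1$, exactly one best approximation from $M_n$. Its $n$ directions are pairwise non-parallel and unique up to order and sign.*

**THEOREM 2.** *Let $d\ge3$ and $r>0$, or let $d=2$ and $r>1/4$. Then $0<p_n(d,r)<1$ for every $n\ge2$.*

**THEOREM 3.** *Let $d=2$, $0<r<1$ and $n\ge2$. The functions with no optimal direction set form a nowhere dense subset of $\mathcal B^r$ in the $L_2$ topology.*

Theorems 1 and 2 have the following consequences.

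**COROLLARY 1.** *Let $n\ge2$. Then $p_n(d,r)=1$ if and only if $d=2$ and $r\le1/4$. Moreover, $p_n(2,r)\to1$ as $r\downarrow1/4$.*

To see the last assertion, use the same $g_N,\chi_N$ in (4) for all $r$. As $r\downarrow1/4$, the functions $F$ converge uniformly to the function for $r=1/4$. The proof of Theorem 1 shows that its maximizers almost surely have distinct coordinates. The same then holds for $r$ close enough to $1/4$, and Lemma 2 applies.

**COROLLARY 2.** *Under the hypotheses of Theorem 2, with positive probability every minimizing sequence in $M_n$ has the property that the largest $L_2$ norm of its ridge summands tends to infinity.*

Indeed, if the summands are bounded along a subsequence, we may assume that they converge weakly and that their directions converge. The limit lies in the range of some $P(A)$, and this $A$ is optimal. By Lemma 2 and Theorem 2, with positive probability no optimal $A$ exists.

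The proof of Theorem 1 needs three more lemmas, in which $d=2$. The first uses the classical link between uniqueness of a maximizer and differentiability of the maximum.

**LEMMA 6.** *Almost surely $F(\theta)$ has only one maximizer, up to permutations and modulo $\pi$.*

*Proof.* With the other blocks fixed, $\max F$ is a convex function of $f_N$, and so is differentiable almost everywhere. Its gradient equals $2P(\theta)f_N$ for every maximizer $\theta$. Hence almost surely any two maximizers $\theta,\theta'$ satisfy $P(\theta)f=P(\theta')f$.

Let $\theta''$ be the common part of these two multisets. For $s\ge2n-1$, the rank formula of Lemma 3 shows that the ranges of $P_s(\theta)$ and $P_s(\theta')$ intersect in the range of $P_s(\theta'')$. Thus $P_s(\theta)f=P_s(\theta'')f$. By Lemma 1, $2^{-N}\|P(\theta)g_N\|^2\to n$, whereas $2^{-N}\|P(\theta'')g_N\|^2$ tends to the cardinality of $\theta''$. Therefore the multisets coincide. ∎

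Fix multiplicities and $\eta$ as in Lemma 5. For an integer $N_0$ and $\kappa>0$, let $G(N_0,\kappa)$ be the set of $x\in\Phi_{N_0}$ such that $\|x\|\le2^{-rN_0}$ and

$$\Big\|\sum_j\xi_j\partial_jP(y,0)x\Big\|\ge\kappa|\xi|\qquad\text{for all }y\in Y_\eta,\ \xi\in\mathbb R^k.$$

**LEMMA 7.** *Almost surely $f_{N_0}\in G(N_0,\kappa)$ for some $N_0$ and some rational $\kappa>0$. For fixed $N_0,\kappa$, and all $y\in Y_\eta$ and $\delta>0$,*

$$\Pr\big\{f_{N_0}\in G(N_0,\kappa),\ |\nabla_yF(y,0)|\le\delta\ \big|\ (g_N,\chi_N)_{N\ne N_0}\big\}\le C\delta^k.$$

*Proof.* Apply Lemma 1 to the families $s^{-2}\partial_jP_s\,\partial_lP_s$ and use (13). Uniformly on $Y_\eta$,

$$\Big\|\sum_j\xi_j\partial_jP(y,0)g_N\Big\|^2\ge4^N\big(c2^N-O(\sqrt{N2^N})\big)|\xi|^2.$$

This proves the first assertion.

Given the other blocks, $\nabla_yF(y,0)$ is a translate of $\Psi(f_{N_0})$, where $\Psi(x)=(\langle\partial_jP(y,0)x,x\rangle)_{j\le k}$. On $G(N_0,\kappa)$, all $k$ singular values of $D\Psi$ are at least $2\kappa$. The second derivative of $\Psi$ is bounded uniformly in $y$. Cover $G(N_0,\kappa)$ by finitely many sufficiently small balls centered in it. In each ball, $\Psi$ multiplies distances by at least $\kappa$ along every $k$-plane parallel to the row space of $D\Psi$ at the center. Fubini's theorem gives the bound. ∎

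From now until the end of Section 4.1, assume $r\le1/4$. We group the blocks by setting

$$N_i=\begin{cases}i,&r<1/4,\\ \lfloor(6/5)^i\rfloor,&r=1/4,\end{cases}\qquad J_i=\{N:N_{i-1}<N\le N_i\},\qquad\varepsilon_i=|J_i|^{1/2}2^{-HN_i}.$$

Only indices $i\ge i_0$ are used. Here $i_0$ is so large that $J_i\ne\emptyset$, $N_{i-1}\ge N_0$, and Lemmas 4 and 5 apply in these blocks. In both cases

$$\frac1{|J_i|^{1/2}}\sum_{N\in J_i}2^{-HN}4^{N-N_i}=\varepsilon_i,\qquad4^{-N_i}+\sum_{N\in J_i}N2^{-(H+1/2)N}=o(\varepsilon_i).\tag{14}$$

For $r=1/4$, the second relation uses $|J_i|\to\infty$ and $\frac52\cdot\frac56>2$.

Let $t_i=c_12^{-N_i}$ and $\delta_i=2^{-N_i-L}$, and define

$$\psi_i(v,t)=|J_i|^{-1/2}\sum_{N\in J_i}\bar w_N2^{-N}\sum_{s\sim N}\big(\phi_s(v,t)-m\big).$$

Choose $c_1$ so small that (11) and (12) apply to $t_i$ for $s\le2^{N_i+1}$. Then choose $c_2$ small, and finally the integer $L$ large. Lemma 4 and (14) give $\psi_i(v,0)\le0$ for all $v$, and

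$$\psi_i(v,0)\le-2c_2\varepsilon_i\qquad(2^{-N_i}\le|v|\le\pi/2),\tag{15}$$

$$\psi_i(v,0)\ge-c_2\varepsilon_i,\qquad\psi_i(v,t_i)\ge c_2\varepsilon_i\qquad(|v|\le\delta_i).\tag{16}$$

For $y\in[0,\pi)^k$, let $a_i(y)$ be $y_1$ rounded down to a multiple of $\delta_i$. Put

$$X_i(y)=|J_i|^{-1/2}\sum_{N\in J_i}Z_N\big(Q(a_i(y))\big).$$

The next lemma says that a critical point looks like an ordinary point on most scales. Its proof is a discrete count of Kac–Rice type (cf. [1]).

**LEMMA 8.** *There is a nonrandom $K$ such that the following holds almost surely on the event $f_{N_0}\in G(N_0,\kappa)$. For every critical point $u\in Y_{2\eta}\cap[0,\pi)^k$ of $F(\cdot,0)$, the indices $i$ satisfying*

$$X_i(u)\le K,\qquad F(u,t_i)\ge F(u,0)-K\varepsilon_i\tag{17}$$

*have lower density at least $1/2$.*

*Proof.* Define

$$W_i(y)=\varepsilon_i^{-1}\sum_{N>N_0}\bar w_NZ_N\big(P(y,t_i)-P(y,0)\big).$$

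By evenness in $t$ and Lemma 1, $Z_N(P(y,t)-P(y,0))=O(\sqrt{N+1}\,4^Nt^2)$ uniformly. By (5), $\sum_N|w_N-\bar w_N|\sqrt N\,4^N<\infty$. Hence (7) gives, uniformly in $y$,

$$F(y,t_i)-F(y,0)=\varepsilon_iW_i(y)+O(4^{-N_i}).\tag{18}$$

Fix $y$ and $I$. We have $\|P_s(y,t)-P_s(y,0)\|\le C\min(1,s^2t^2)$. For any choice of signs, $\sum_{i=i_0}^I(\pm X_i(y)\pm W_i(y))$ therefore has the form $\sum_{N>N_0}Z_N(T)$, where for $s\sim N$

$$\|T_s\|\le b_N:=C\sum_{i=i_0}^I\varepsilon_i^{-1}2^{-HN}\min(1,4^{N-N_i}).$$

This bound covers the terms $X_i$, because the $i$th summand equals $|J_i|^{-1/2}$ when $N\in J_i$.

If $r<1/4$, the $i$th summand is at most $2^{-(2-H)|N-i|}$. If $r=1/4$, it is at most $CN_i^{-1/2}\min(1,4^{N_i-N})$. In the latter case $b_N\le CN^{-1/2}$ for all $N\ge1$, and $b_N\le C2^{-N}$ for $N>2N_I$. In both cases

$$\sup_Nb_N\le C,\qquad\sum_Nb_N^2\le CI.$$

Put $S_I(y)=\sum_{i=i_0}^I(|X_i(y)|+|W_i(y)|)$. Apply (6) with a small fixed $x$ and sum over the at most $4^I$ choices of signs. This gives

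$$\Pr\{S_I(y)>K_1I\}\le e^{(C-cK_1)I}.\tag{19}$$

This event involves only blocks $N>N_0$.

Let $M=3N_I$. Put $h_I=1$ if $r<1/4$, and $h_I=M^22^{-M}$ if $r=1/4$. In both cases $2^Mh_I\le C8^I$. By Lemma 7 and (19), the expected number of points $y\in Y_\eta\cap[0,\pi)^k\cap2^{-M}\mathbb Z^k$ for which

$$f_{N_0}\in G(N_0,\kappa),\qquad|\nabla_yF(y,0)|\le h_I,\qquad S_I(y)>K_1I$$

is at most $C8^{kI}e^{(C-cK_1)I}$. Fix $K_1$ so that this is summable. Almost surely there are no such points for large $I$.

Now round the coordinates of $u$ down to obtain a grid point $y$. For large $I$ we have $y\in Y_\eta$, and $|\nabla_yF(y,0)|\le h_I$ by the regularity statements following (7). Thus $S_I(y)\le K_1I$. At most $I/3$ indices $i\le I$ then have $|X_i(y)|+|W_i(y)|>3K_1$.

The dyadic grids are nested, so $X_i(y)=X_i(u)$ for $i\le I$. Also $F(y,t)-F(u,t)=O(2^{-M})=O(4^{-N_i})$. By (18) and (14), all the remaining indices $i\le I$ satisfy (17) with $K=3K_1+1$, apart from a number bounded independently of $I$. ∎

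### 4.1. Proof of Theorem 1

We use a change of measure of Cameron–Martin type, in the manner of the local modification arguments of statistical mechanics. A multiple direction can be split at an arbitrarily small scale, at a bounded cost in probability. Yet the probability that splitting gives a positive but very small gain must tend to zero.

Fix $n$. By Lemmas 2 and 6, it suffices to show that the maximizer almost surely has distinct coordinates. Suppose not. By countable additivity and Lemma 7, we can fix multiplicities with $m_1\ge2$, and parameters $\eta,N_0,\kappa$, such that the following event $\mathcal E$ has positive probability: $f_{N_0}\in G(N_0,\kappa)$, and the unique maximizer is $\theta(u,0)$ with $u\in Y_{2\eta}\cap[0,\pi)^k$.

Let $\Sigma$ be the closed set of $\theta$ having at most $k$ distinct coordinates modulo $\pi$, and put

$$\Delta=\max F-\max_\Sigma F.$$

For $a\in\delta_i\mathbb Z\cap[0,\pi)$, let $E_{i,a}$ be the event that $0<\Delta\le1/i$ and every maximizer of $F$ on $\Sigma$ has a coordinate within $2^{-N_i}$ of $a$. For a given $i$, an outcome belongs to at most $Cn2^L$ of these events. Consequently

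$$\sum_a\Pr(E_{i,a})\le C\Pr\{0<\Delta\le1/i\}\longrightarrow0.\tag{20}$$

*The change of measure.* Put $\lambda=K/c_2$ and $\tau_N=\lambda|J_i|^{-1/2}2^{-N/2}$ for $N\in J_i$. Let $\mathcal T_{i,a}$ act on an outcome $\omega=(g_N,\chi_N)_N$ by replacing $g_N$ with

$$\tilde g_N=(\mathrm{Id}+\tau_NQ(a))g_N\qquad(N\in J_i).$$

For large $i$ this map is invertible, and every event $E$ satisfies

$$\Pr(E)=\mathbb E\big[e^{-\Lambda_{i,a}}\mathbf 1\{\mathcal T_{i,a}\omega\in E\}\big],\tag{21}$$

where, with $Q=Q(a)$ restricted to $\Phi_N$,

$$\Lambda_{i,a}=\sum_{N\in J_i}\Big(\tau_N\langle Qg_N,g_N\rangle+\tfrac12\tau_N^2\|Qg_N\|^2-\log\det(\mathrm{Id}+\tau_NQ)\Big).$$

Fix $\omega\in\mathcal E$ outside a null set. Let $i$ be a large index satisfying (17), and take $a=a_i(u)$. Lemma 1 gives $\|Qg_N\|^2\le C2^N$ for large $N$. Moreover,

$$\log\det(\mathrm{Id}+\tau_NQ)\ge\tau_N\operatorname{tr}Q-C\tau_N^22^N,\qquad\sum_{N\in J_i}\tau_N^22^N=\lambda^2.$$

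Hence, for a nonrandom $K_2$,

$$\Lambda_{i,a}\le\lambda X_i(u)+C\lambda^2\le K_2.\tag{22}$$

*The effect on $F$.* We claim that $\mathcal T_{i,a}\omega\in E_{i,a}$. A tilde will denote quantities evaluated at $\mathcal T_{i,a}\omega$. For $N\in J_i$ we have $\|\tilde g_N\|^2-\|g_N\|^2=O(2^{N/2})$, and so $\tilde\sigma_N^2=\sigma_N^2(1+O(2^{-3N/2}))$. Lemma 1, applied to $P_s(\theta)Q_s(a)$, gives uniformly in $\theta$ and $a$

$$\|P(\theta)\tilde g_N\|^2=\|P(\theta)g_N\|^2+2\tau_N\sum_{s\sim N}\operatorname{tr}Q_s(a)P_s(\theta)+O(\sqrt N).$$

Both sides are $O(2^N)$. Using (5) and (14), we obtain

$$\tilde F(\theta)-F(\theta)=\frac{2\lambda}{|J_i|^{1/2}}\sum_{N\in J_i}\bar w_N2^{-N}\sum_{s\sim N}\operatorname{tr}Q_s(a)P_s(\theta)+o(\varepsilon_i).\tag{23}$$

In particular $\sup|\tilde F-F|=o(1/i)$. Since $\Delta=0$, we have $\tilde\Delta\le1/i$.

By uniqueness, every maximizer of $\tilde F$ on $\Sigma$ is close to $\theta(u,0)$. As it has at most $k$ distinct coordinates, it equals $\theta(y,0)$ with $y$ close to $u$. For $y$ near $u$ and $t\in\{0,t_i\}$, formulas (12), (14) and (23) give

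$$\tilde F(y,t)=F(y,t)+C_i+2\lambda\psi_i(y_1-a,t)+o(\varepsilon_i),\tag{24}$$

where $C_i$ does not depend on $(y,t)$.

Let $\theta(y,0)$ be any such maximizer. Then $\tilde F(y,0)\ge\tilde F(u,0)$, whereas $F(y,0)\le F(u,0)$. By (24) and (16),

$$\psi_i(y_1-a,0)\ge-c_2\varepsilon_i-o(\varepsilon_i).$$

So (15) forces $|y_1-a|<2^{-N_i}$. Further, (24), (16), (17) and $\psi_i(\cdot,0)\le0$ give

$$\tilde F(u,t_i)-\tilde F(y,0)\ge\big(2\lambda c_2-K-o(1)\big)\varepsilon_i>0.$$

Thus $\tilde\Delta>0$, and the claim is proved.

*Conclusion.* Let $\mathcal A_i$ be the event that $\mathcal T_{i,a}\omega\in E_{i,a}$ and $\Lambda_{i,a}\le K_2$ for some grid point $a$. By (20) and (21),

$$\Pr(\mathcal A_i)\le e^{K_2}\sum_a\Pr(E_{i,a})\longrightarrow0.$$

But by Lemma 8, (22) and the claim, almost every $\omega\in\mathcal E$ belongs to $\mathcal A_i$ for a set of indices of lower density at least $1/2$. Fatou's lemma yields

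$$\liminf_{I\to\infty}\frac1I\sum_{i\le I}\Pr(\mathcal A_i)\ge\tfrac12\Pr(\mathcal E)>0.$$

This contradiction proves Theorem 1. ∎

### 4.2. Proof of Theorem 2

Here $d\ge2$ and $H>2$. We construct a polynomial whose nearly optimal directions must merge, and show that this persists with positive probability.

Fix orthonormal vectors $a^0,b^0$ and unit vectors $a_3^0,\dots,a_n^0$. Move the pair $(a^0,b^0)$, and separately each $a_j^0$, by a product of rotations in all coordinate planes. Let $y$ be the vector of rotation angles and $(a,b,a_3,\dots,a_n)$ the result. Neighborhoods of $y=0$ cover neighborhoods of the initial configuration. Put

$$a^\pm=a\cos t\pm b\sin t,\qquad A(y,t)=\{a^+,a^-,a_3,\dots,a_n\}.$$

Let $P_s(y,t)$ now denote the projection onto the span of

$$v_1=\frac{e_s(a^+)+e_s(a^-)}2,\qquad v_2=\frac{e_s(a^+)-e_s(a^-)}{2t},\qquad v_j=e_s(a_j)\quad(j\ge3),$$

with $v_2$ extended continuously to $t=0$. These vectors are even in $t$, and $v_1\perp v_2$. At $t=0$,

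$$\|v_2\|^2=-\rho_s''(0)=\frac{s(s+d)}{d+1}.$$

A proper subspace of $\mathcal V_s$ contains $e_s(x)$ only for $x$ in a null subset of the sphere. We can therefore choose the $a_j^0$ successively so that $P_s(0,0)$ has rank $\min(n,\dim\mathcal V_s)$ for every $s\ge2$. We also arrange that $a^0,a_3^0,\dots,a_n^0$ are pairwise non-parallel and $b^0\cdot a_j^0>0$.

**LEMMA 9.** *The family $P_s(y,t)$ is regular on a box centered at $(0,0)$.*

*Proof.* Each $P_s$ is smooth near $(0,0)$ because its rank there is maximal. It remains to treat all large $s$ on a fixed small box. For $|\vartheta|\le\pi/2$ and large $s$,

$$1-\rho_s(\vartheta)\ge c\min(1,s^2\vartheta^2),\qquad1+\rho_s(\vartheta)\ge c.$$

For small $s|\vartheta|$ this follows from Taylor's formula and Bernstein's inequality, and for large $s|\vartheta|$ from (2). In between, use the Mehler–Heine formula [14, Theorem 8.1.1]: $\rho_s(x/s)$ converges locally uniformly to the Fourier transform of the probability density proportional to $(1-\xi^2)^{d/2-1}$ on $[-1,1]$.

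Replace $v_2$ by $v_2/s$ where $|t|\le1/s$, and by $tv_2$ elsewhere. In each region, all $n$ vectors then have norms comparable to one. Their derivatives of order $l$ are bounded by $C_ls^l$. This follows from Bernstein's inequality, using in the first region that $v_2$ is the mean of $\partial_te_s(a^+)$ over $[-t,t]$.

By (2) and Bernstein's inequality for algebraic polynomials, $\rho_s$ and $\rho_s'/s$ tend to zero uniformly on compact subsets of $(0,\pi)$. Hence the off-diagonal Gram entries tend to zero uniformly. If $E$ is the matrix with these columns, then $E^*E$ is uniformly invertible, and $P_s=E(E^*E)^{-1}E^*$ obeys the required bounds. ∎

Now fix $s=6n-1$. In $\mathcal V_s$, let $h(t)=v_2+\dots+v_n$ at $(0,t)$, and put $h=h(0)$. Then

$$\langle h,q\rangle=\partial_{b^0}\hat q(a^0)+\sum_{j\ge3}\hat q(a_j^0)\qquad(q\in\mathcal V_s).$$

Let $\mathcal M$ be the union of the ranges of $P_s(A)$ over all direction sets.

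**LEMMA 10.** *Suppose that $w^\nu$ lies in the range of $P_s(A^\nu)$ and $w^\nu\to h$. Then for large $\nu$, up to order and signs, $A^\nu=A(y^\nu,t^\nu)$ with $t^\nu\ne0$ and $(y^\nu,t^\nu)\to(0,0)$.*

*Proof.* By passing to subsequences we may assume that the directions converge. If $\hat q$ is a limit of forms of degree $s$ vanishing on $A^\nu$, then $\langle h,q\rangle=0$. We test this on products of linear forms.

Suppose that no direction tends to $\pm a_j^0$. For each direction, take a linear factor vanishing there whose limit is nonzero at $a_j^0$. Add factors that are nonzero at $a_j^0$ and vanish at the other $a_l^0$ and, twice, at $a^0$. Complete the degree with a power of $a_j^0\cdot x$. The limit has $\langle h,q\rangle\ne0$, which is impossible.

Thus at most two directions tend to $\pm a^0$. Let $\Pi^\nu$ be their span, and assume $\Pi^\nu\to\Pi$. Suppose that $b^0\notin\Pi$. The projection of $b^0$ onto $(\Pi^\nu)^\perp$ defines a linear form vanishing on $\Pi^\nu$, whose limit vanishes at $a^0$ but not at $b^0$. Multiply it by factors vanishing at the other directions, with limits nonzero at $a^0$, and by a power of $a^0\cdot x$. The limit vanishes at each $a_j^0$, so $\langle h,q\rangle=\partial_{b^0}\hat q(a^0)\ne0$. This is again impossible. Hence $\Pi=\operatorname{span}(a^0,b^0)$, and the lemma follows. ∎

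Choose linear forms $\ell_j$ with $\ell_j(a_j^0)=0$ and $\ell_j(a^0)=1$. Put

$$\zeta(x)=(b^0\cdot x)\prod_{j\ge3}\ell_j(x)^2,$$

and define $q\in\mathcal V_s$ by $\hat q=-|x|^8\zeta^3$. Then $P_s(0,0)q=0$. We claim that, for some $\delta>0$,

$$\langle q,w\rangle\le0\qquad(w\in\mathcal M,\ \|w-h\|<\delta).\tag{25}$$

Indeed, let $w\to h$ in $\mathcal M$. By Lemma 10, $w=\sum\gamma_jv_j$ with $(y,t)\to0$, $\gamma_1\to0$ and $\gamma_j\to1$ for $j\ge2$. Writing $\zeta_\pm=\zeta(a^\pm)$, we have

$$-\langle q,w\rangle=\gamma_1\frac{\zeta_+^3+\zeta_-^3}2+\gamma_2\frac{\zeta_+-\zeta_-}{2t}\big(\zeta_+^2+\zeta_+\zeta_-+\zeta_-^2\big)+\sum_{j\ge3}\gamma_j\zeta(a_j)^3.$$

Here $\zeta_\pm\to0$ and $(\zeta_+-\zeta_-)/(2t)\to1$, so the second term is nonnegative and dominates the first. Also $\zeta\ge0$ near each $a_j^0$. This proves (25).

Let $f^0=h+\epsilon q$ with $0<\epsilon\|q\|<\delta/3$. For $w\in\mathcal M$ with $\|w-h\|<\delta$, (25) gives

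$$\|f^0-w\|^2\ge\epsilon^2\|q\|^2+\|w-h\|^2.$$

All other $w\in\mathcal M$ have $\|f^0-w\|\ge2\delta/3$. Since $h(t)\in\mathcal M$ for small $t\ne0$, the distance from $f^0$ to $\mathcal M$ is $\epsilon\|q\|$, and every minimizing sequence tends to $h$. Thus every maximizing sequence for $F_{f^0}$ has the form described in Lemma 10.

Write $P=P_s(0,0)$ and $P''=\partial_t^2P_s(0,0)$. As in (9), $P''=PP''+P''P$, so $\langle P''h,h\rangle=\langle P''q,q\rangle=0$. Differentiating $P_s(0,t)h(t)=h(t)$ twice gives $P''h=(\mathrm{Id}-P)h''(0)$. Finally, $\langle q,h(t)\rangle=-t^2+O(t^4)$. Therefore

$$\partial_t^2F_{f^0}(0,0)=2\epsilon\langle q,h''(0)\rangle=-4\epsilon<0.$$

Multiply $f^0$ by a small positive number so that it lies inside the ball of its block. Choose a box $Y$ centered at $(0,0)$ on which Lemma 9 holds and $\partial_t^2F_{f^0}\le-c$. If $\|f-f^0\|$ is small enough, any optimal set for $f$ is nearly optimal for $f^0$. It is then of the form $A(y,t)$ with $(y,t)\in Y$ and $t\ne0$. If in addition $\partial_t^2F_f<0$ on $Y$, evenness gives $F_f(y,t/2)>F_f(y,t)$. So no optimal set exists.

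These two conditions on $f$ hold with positive probability. Since $H>2$, Lemmas 1 and 9 give

$$\sum_Nw_N\sup_Y|Z_N(\partial_t^2P)|<\infty\qquad\text{almost surely}.$$

For large $N'$, the part of this series with $N>N'$ is as small as we wish with positive probability, and $\sum_{N>N'}\|f_N\|^2$ is small deterministically. Independently, $f_0,\dots,f_{N'}$ lie in any prescribed neighborhoods of the components of $f^0$ with positive probability. Hence $p_n(d,r)<1$.

To prove $p_n(d,r)>0$, choose a direction set $A^0$ for which every $P_s(A^0)$ has maximal rank. Let $f^1\in\mathcal B^r$ be a small multiple of $\sum_{a\in A^0}e_{6n-1}(a)$. The first test in the proof of Lemma 10 shows that maximizing sequences for $F_{f^1}$ converge to $A^0$, up to order and signs.

For $s\ge n-1$, products of linear forms show that $P_s(A)$ has rank $n$ for every direction set. Hence all the $P_s$, and with them every $F_f$, are continuous on one compact neighborhood of $A^0$. For $f$ close to $f^1$ in $L_2$, the supremum in (3) is attained in this neighborhood. Such $f$ have positive measure, and Lemma 2 completes the proof. ∎

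The construction of $f^0$ did not use $H>2$. Every class $\mathcal B^r$ therefore contains polynomials with no best approximation from $M_n$, $n\ge2$, and the exceptional set in Theorem 1 is not empty.

### 4.3. Proof of Theorem 3

The set of $f\in\mathcal B^r$ for which all maximizers of $F_f(\theta)$ have distinct coordinates is open. We show that it is dense.

Let $f\in\mathcal B^r$ be a polynomial; such functions are dense in $\mathcal B^r$. Then $F_f$ is smooth, and its gradient vanishes at a maximizer. For large $N$ there is thus a tuple $\theta'$, with coordinates at least $2^{-N}$ apart, such that

$$F_f(\theta')\ge\max F_f-C_f4^{-N}.$$

Choose distinct degrees $s_1,\dots,s_n\sim N$ and put

$$f'=f+2^{-rN}n^{-1/2}\sum_je_{s_j}(\theta_j')\in\mathcal B^r.$$

Then $F_{f'}(\theta')=F_f(\theta')+4^{-rN}$.

A tuple $\theta$ with a repeated coordinate stays at distance at least $2^{-N-1}$ from some $u=\theta'_j$. Put $s=s_j$ and $\zeta=e^{2\mathrm iu}$, and use the notation of Lemma 3. There are integers $1\le k_l\le s/(2n)$ with $|\zeta^{k_l}-z_l^{k_l}|\ge c$. The polynomial

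$$p(z)=\prod_{l=1}^n(z^{k_l}-z_l^{k_l})\sum_{0\le\nu\le s/2}(z/\zeta)^\nu$$

lies in $\ker P_s(\theta)$, and satisfies $\|p\|\le C\sqrt s$ and $|p(\zeta)|\ge cs$. Hence $\|P_s(\theta)e_s(u)\|^2\le1-c$, and

$$F_{f'}(\theta)\le\max F_f+(1-c/n)4^{-rN}.$$

Since $r<1$, this is less than $F_{f'}(\theta')$ for large $N$. All maximizers for $f'$ therefore have distinct coordinates, and $f'\to f$ as $N\to\infty$. ∎
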